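# Complexity of Multistage Stochastic Variational Inequalities without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many conditional samples are needed to solve a $T$-stage stochastic variational inequality with bounded feasible sets and Lipschitz mappings, when no monotonicity is assumed. The task is to find a first-stage decision that extends to a policy whose residual is at most $\epsilon$ at every stage, almost surely. First, for atomless conditional distributions with more than three moments and for small $\epsilon$, we show that every solution of the sample average approximation (SAA) does this with high probability once the branching factor is of order $n\epsilon^{-2}\log(1/\epsilon)$. Here $n$ is the dimension of one stage, and the factor does not depend on $T$. Next, we show that atoms can give SAA spurious solutions at sample sizes of order $\epsilon^{-3}$. For bounded mappings and fixed $n$ and $T$, we construct another method that needs only $\epsilon^{-2(T-1)}$ samples, up to logarithms, for arbitrary distributions. Finally, for $n\ge2$ and small $\epsilon$, we prove that every algorithm needs $(cn/\epsilon^2)^{T-1}$ samples on some affine problems whose noise has second moment at most one in each direction.

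**Keywords:** Stochastic variational inequality; Nonmonotone equilibrium; Sample average approximation; Minimax sample complexity

**MSC 2020:** 90C33; 90C15; 90C60

## 1 Introduction

Variational inequalities (VIs) provide a common language for optimality conditions, Nash equilibria and market equilibria [1]. Rockafellar and Wets [2] extended it to decisions taken in stages as information arrives. The unknown of a multistage stochastic VI (MSVI) is a policy, so computation usually starts by replacing the stochastic process with a finite scenario tree. The standard choice is the sample average approximation (SAA) with conditional sampling, and the basic question is how large the tree must be.

For two stages, Chen, Shapiro and Sun [3] obtained convergence rates when the second-stage solution is unique, and Jiang and Li [4] treated monotone problems by regularization. For more stages, monotone and pseudomonotone problems on a given finite tree were studied in [5, 6], and consistency of SAA for strongly monotone complementarity problems was proved in [7]. The closest work is that of Jiang and Sun [8]. They showed that monotonicity survives the elimination of later stages. For three stages, under strong monotonicity and $p$-th moment conditions, they bounded the probability of a given first-stage error by a multiple of $N_1^{-p/2}+N_1N_2^{-p/2}$, where $N_1,N_2$ are the branching factors.

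In multistage optimization, the classical SAA estimates grow like $\epsilon^{-2(T-1)}$ [9], and Reaiche [10] gave a lower bound for SAA itself. Such growth is not always intrinsic. Multilevel methods reach order $\epsilon^{-2}$ for sufficiently regular nested expectations and compositional problems [11, 12].

Two gaps remain. First, the games that motivate MSVIs are often not monotone. Their later stages have many equilibria, and an SAA solution may choose among them in a way that depends on the whole sample. The solution maps on which [3, 7, 8] rely then do not exist, and we know of no sample size estimate for this case. Second, we know of no lower bound for MSVIs that holds for all algorithms. For bounded feasible sets and Lipschitz mappings, with accuracy measured by the almost sure residual of Definition 2.1, we prove the following.

- **SAA needs no monotonicity** (Theorem 4.1). We give sample sizes at which every SAA solution has a valid first-stage decision. For atomless distributions, $p>3$ moments and small $\epsilon$, a branching factor of order $n\epsilon^{-2}\log(1/\epsilon)$ suffices for every horizon. With public randomization, later decisions can also be generated online, with a stagewise guarantee in probability (Proposition 4.1).
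- **Atoms slow SAA down, but the loss can be avoided.** With atoms, SAA can have spurious solutions at sample sizes of order $\epsilon^{-3}$ (Proposition 4.2). For bounded mappings and fixed $n,T$, a different method uses $O(\epsilon^{-2(T-1)}\log^{T+2}(2/\epsilon))$ samples for arbitrary distributions (Theorem 4.2).
- **The exponent $2(T-1)$ is optimal** (Theorem 4.3). For $n\ge2$ and small $\epsilon$, every adaptive algorithm needs $(cn/\epsilon^2)^{T-1}$ samples on some affine problems with directional second moments at most one. The constant $c$ is absolute.

Several ingredients come from elsewhere. Backward recursion on sets of continuations is due to Abreu, Pearce and Stacchetti [13], and it was used on grids in [14] and with atomless transitions in [15]. Sampled look-ahead with shared randomness was used for finite-action games in [16]. We compare averages of sets through support functions, as in [17]. Lemma 4.2 combines the trimming of partial sums familiar from knapsack algorithms with sample splitting and a general position argument. The lower bound uses broadcasting on trees [18] and secret sharing by linear codes [19]; these two ideas were combined earlier in [20].

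Section 2 states the model. Section 3 develops the recursion that replaces monotonicity. Section 4 proves the complexity bounds, and Section 5 concludes.

## 2 Models and Source Problems

**Notations.** $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball of $\mathbb R^n$, and $\mathcal N_{\mathcal C}$ is the normal cone of $\mathcal C$. For a measure $\nu$ we write $\nu f=\int f\,d\nu$.

### 2.1 Preliminaries

Let $\xi_1,\dots,\xi_T$, $T\ge2$, be random vectors, with $\xi_1$ deterministic. A *history* of stage $t$ is a vector $u=(\xi_1,\dots,\xi_t)$. We write $u^-$ for $u$ without its last entry and $u\xi$ for its extension by $\xi$. The conditional law of $\xi_{t+1}$ is a Borel kernel $P_u$, and the feasible set at $u$ is $\mathcal C(u)\subseteq\mathbb R^n$. Stages of smaller dimension are padded with zeros, and all data are defined at every history.

A *policy* consists of Borel mappings $x_t$ with $x_t(u)\in\mathcal C(u)$. We put $x_0=0$ and $\mathcal C(\xi_1^-)=\{0\}$. For a policy, let

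$$
g_t(u)=\int\Phi_t\big(x_{t-1}(u^-),x_t(u),x_{t+1}(u\xi),u\xi\big)\,P_u(d\xi)\quad(t<T),\qquad g_T(u)=\Phi_T\big(x_{T-1}(u^-),x_T(u),u\big).
$$

The MSVI of [8], with mappings allowed to depend on the whole history, is

$$
0\in g_t(u)+\mathcal N_{\mathcal C(u)}(x_t(u))\quad\text{for almost every history }u\text{ of stage }t,\quad t=1,\dots,T. \tag{1}
$$

Let $\Pi_u$ be the projection onto $\mathcal C(u)$. The natural residual $r_u(x,g)=\|x-\Pi_u(x-g)\|$ vanishes exactly when $0\in g+\mathcal N_{\mathcal C(u)}(x)$. Since $\Pi_u$ and $I-\Pi_u$ are nonexpansive,

$$
|r_u(x,g)-r_u(x',g')|\le\|x-x'\|+\|g-g'\|. \tag{2}
$$

**Definition 2.1.** *A policy is an $\epsilon$-solution if $r_u(x_t(u),g_t(u))\le\epsilon$ almost surely for every $t$. The set of first-stage decisions of $\epsilon$-solutions is denoted by $X^\epsilon$.*

**Assumption 1.** *There are $p\in[2,\infty]$, $M\ge1$ and $\sigma\in(0,M]$ with the following properties.*

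*(i) $\mathcal C$ is measurable, and its values are nonempty closed convex subsets of $\mathbb B$.*

*(ii) Each $\Phi_t$ is Borel. For $t<T$, a Borel function $G_t(u\xi)$ bounds both the norm of $\Phi_t(\cdot,u\xi)$ on $\mathbb B^3$ and its Lipschitz modulus with respect to $\max\{\|a\|,\|b\|,\|z\|\}$. For every $u$ we have $\int G_t(u\xi)^pP_u(d\xi)\le M^p$; for $p=\infty$ this means $G_t\equiv M$. On $\mathbb B^2$, the norm and the Lipschitz modulus of $\Phi_T(\cdot,u)$ are at most $M$.*

*(iii) For every history $u$ of stage $t<T$ and all $a,b,w\in\mathbb B$,*

$$
\int\max_{z\in\mathcal C(u\xi)}\langle w,\Phi_t(a,b,z,u\xi)\rangle^2\,P_u(d\xi)\le\sigma^2 .
$$

**Remark 2.1.** Part (iii) follows from (ii) with $\sigma=M$. It is included to record a smaller directional second moment when there is one. Uniformity in $u$ in (ii) is a choice of units: dividing the mapping at $u$ by a positive function of $u$ changes the residual, but not the solutions of (1) or of its SAA.

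An *algorithm* knows $\Phi_t$, $\mathcal C$ and the constants above, but not the kernels. It repeatedly chooses a history $u$, possibly at random and depending on earlier answers, and receives an independent draw from $P_u$. Its cost is the worst-case number of draws. Computation is not counted.

A *sample tree* is grown as follows. At a node $u$ of stage $t<T$, take $N_t$ independent draws from $P_u$, with empirical measure $\hat P_u$. The children of $u$ are the histories $u\xi$, one for each distinct value drawn, and their subtrees are grown independently. The SAA problem is (1) on this tree, with $\hat P_u$ in place of $P_u$. It is a continuous VI on a compact convex set, so it has a solution [1, Corollary 2.2.5]. The same holds for the system on the subtree of any node $u$, for any fixed *parent decision* $a\in\mathcal C(u^-)$.

### 2.2 Multistage Noncooperative Games

Suppose that player $i$ chooses nonanticipative decisions $x_t^i$ from compact convex sets, in order to minimize $\mathbb E\sum_t\theta_t^i(x_{t-1},x_t,\xi_1,\dots,\xi_t)$. Let the costs be smooth, and convex in the player's own decisions. The Nash equilibria are the solutions of (1), where $\mathcal C(u)$ is the product of the players' sets and

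$$
\Phi_t=\big(\nabla_{x_t^i}\theta_t^i+\nabla_{x_t^i}\theta_{t+1}^i\big)_i,\qquad\theta^i_{T+1}=0 .
$$

If $r_u(x,g)\le\epsilon$ and $\|g\|\le M$, the projection inequality gives $\langle g,x'-x\rangle\ge-(M+2)\epsilon$ for all $x'\in\mathcal C(u)$. Hence, under Assumption 1, no player gains more than $(M+2)T\epsilon$ by deviating from an $\epsilon$-solution. This remains true conditionally on almost every history.

Monotonicity fails in very simple games. With costs $\frac12(x^i)^2-2x^1x^2$ on $[-\frac12,\frac12]$, a single stage has three isolated equilibria. Model (1) also contains the stationarity conditions of smooth nonconvex multistage programs, and the primal-dual systems of [8] when their variables are confined to bounded sets.

## 3 Viable Decisions

Without monotonicity, a decision has no distinguished continuation. We therefore keep track of all decisions that have an approximate continuation. We do so on one fixed net, which prevents rounding errors from accumulating over the stages.

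From now on Assumption 1 holds, $\epsilon\in(0,1]$, and

$$
\eta=\epsilon/40,\qquad h=\eta/M .
$$

Let $K\subseteq\mathbb B$ be an ordered $h$-net of $\mathbb B$ with $|K|\le(3/h)^n$. Its points serve both as *labels* and as directions. For every $v\in\mathbb R^n$,

$$
\|v\|\le2\max_{w\in K}\langle w,v\rangle. \tag{3}
$$

At a history $u$, the label $k$ stands for the decision $[k]_u=\Pi_u(k)$. We say that $k$ *matches* $x\in\mathcal C(u)$ if $\|[k]_u-x\|\le h$. Every feasible decision has a matching label. For a given history $u$ of stage $t<T$, put

$$
\varphi_{jkl}(\xi)=\Phi_t\big([j]_{u^-},[k]_u,[l]_{u\xi},u\xi\big).
$$

**Definition 3.1.** *The sets $V_u(j)\subseteq K$ of viable labels are defined backward in time. At stage $T$, $k\in V_u(j)$ if $r_u([k]_u,\Phi_T([j]_{u^-},[k]_u,u))<20\eta$. At a stage $t<T$, $k\in V_u(j)$ if there is a Borel mapping $l(\cdot)$, called a witness, such that*

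$$
l(\xi)\in V_{u\xi}(k)\ \text{ for all }\xi,\qquad r_u\Big([k]_u,\int\varphi_{jkl(\xi)}(\xi)\,P_u(d\xi)\Big)<20\eta .
$$

*A pair $(a,b)\in\mathcal C(u^-)\times\mathcal C(u)$ is good at $u$ if $k\in V_u(j)$ whenever $j$ matches $a$ and $k$ matches $b$. A stage is regular if, at that stage, all sets $V_u(j)$ are nonempty and all sets $\{u:k\in V_u(j)\}$ are Borel.*

Every stage is in fact regular. This will be shown in the proof of Theorem 4.1.

**Lemma 3.1.** *(i) If stage $t+1$ is regular, then the sets $\{u:k\in V_u(j)\}$ of stage $t$ are Borel, and witnesses can be chosen jointly Borel in $(u,\xi)$.*

*(ii) If stages $2,\dots,T$ are regular and $(0,x_1)$ is good at $\xi_1$, then $x_1\in X^\epsilon$.*

*Proof.* Part (i): Enumerate the $K$-valued functions $l^1,l^2,\dots$ of $\xi$ whose level sets belong to the algebra generated by rational boxes. Under any Borel probability measure, every Borel $K$-valued function is a limit in probability of such functions. Fix $j,k$. Let $\tilde l^m(u,\xi)$ equal $l^m(\xi)$ if this label lies in $V_{u\xi}(k)$, and the first element of $V_{u\xi}(k)$ otherwise. This function is jointly Borel.

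A witness at $u$ is a limit in $P_u$-probability of functions $\tilde l^m(u,\cdot)$. By dominated convergence and the strict inequality in Definition 3.1, one of them is also a witness. Thus $k\in V_u(j)$ exactly when one of countably many Borel conditions on $u$ holds. Choosing the first valid $m$ gives a jointly Borel witness.

Part (ii): Start from a label $k$ matching $x_1$ and apply the witnesses forward in time. This gives a policy whose residuals are all below $20\eta$. Replace its first decision by $x_1$. By (2), each residual changes by at most $h+Mh\le2\eta$. ■

For the rest of this section, fix a history $u$ of stage $t<T$ and suppose that stage $t+1$ is regular. Write $P=P_u$ and $G(\xi)=G_t(u\xi)$. Call $\xi$ *heavy* if $P\{\xi\}G(\xi)>\eta/\sqrt n$. There are at most $\sqrt n/h$ heavy points. Let $H$ be any finite set containing all of them, and define

$$
f_{jkw}(\xi)=1_{H^c}(\xi)\max_{l\in V_{u\xi}(k)}\langle w,\varphi_{jkl}(\xi)\rangle,\qquad \bar f_{jkw}(\xi)=\max_{l\in K}|\langle w,\varphi_{jkl}(\xi)\rangle| .
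$$

**Lemma 3.2.** *Let $j,k\in K$. Suppose that $\|y\|\le2M$ and $\langle w,y\rangle\le Pf_{jkw}+\eta$ for all $w\in K$. Then there is a Borel selection $l(\xi)\in V_{u\xi}(k)$ on $H^c$ such that*

$$
\Big\|y-\int_{H^c}\varphi_{jkl(\xi)}(\xi)\,P(d\xi)\Big\|\le6\eta .
$$

*Proof.* Let $Y$ be the set of vectors $\int_{H^c}\sum_l\pi_l\varphi_{jkl}\,dP$, where $\pi(\xi)$ is a Borel probability vector supported on $V_{u\xi}(k)$. The set $Y$ is convex, lies in $M\mathbb B$, and has support function $w\mapsto Pf_{jkw}$. Approximating a unit vector $w$ by a point of $K$ gives $\langle w,y\rangle-Pf_{jkw}\le\eta+3Mh=4\eta$. Hence $\operatorname{dist}(y,Y)\le4\eta$. It suffices to approximate every point of $Y$ within $3\eta/2$ by a nonrandomized selection.

On the atomless part of $P$, the Dvoretzky–Wald–Wolfowitz theorem [21] replaces $\pi$ by a nonrandomized selection with the same integral. We apply it separately on the finitely many sets where $V_{u\xi}(k)$ is constant, so that the selection is viable.

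Among the atoms outside $H$, choose finitely many so that the others contribute at most $\eta/4$ to $PG$. Arbitrary viable labels on those others cause an error of at most $\eta/2$. On the chosen atoms, the Shapley–Folkman lemma [22] lets us change $\pi$, keeping its integral, so that it is randomized at no more than $n$ atoms. Round these independently according to $\pi$. The mean squared error is at most $n(\eta/\sqrt n)^2$, so some rounding has error at most $\eta$. ■

The next proposition passes goodness from children to their parent. Its hypotheses do not involve the children's decisions, which may therefore depend on the sample in any way.

**Proposition 3.1.** *Let $\nu$ be a finitely supported nonnegative measure and $U\subseteq\operatorname{supp}\nu$. Suppose that, for all $j,k,w\in K$,*

$$
\begin{aligned}
&\text{(a) }\ \nu G\le2M, &&\text{(b) }\ \nu(G1_U)\le2\eta,\\
&\text{(c) }\ (\nu-P)f_{jkw}\le\eta,\qquad &&\text{(d) }\ \textstyle\sum_{\xi\in H}|\nu\{\xi\}-P\{\xi\}|\,\bar f_{jkw}(\xi)\le\eta .
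\end{aligned}
$$

*Let $a$, $b$ and $z(\xi)$ be feasible at $u^-$, $u$ and $u\xi$, and put $g=\int\Phi_t(a,b,z(\xi),u\xi)\,\nu(d\xi)$. If $r_u(b,g)=0$ and $(b,z(\xi))$ is good at $u\xi$ for every $\xi\in\operatorname{supp}\nu\setminus U$, then $(a,b)$ is good at $u$.*

*Proof.* Let $j,k$ match $a,b$. For $\xi\in\operatorname{supp}\nu\setminus U$, let $l(\xi)$ match $z(\xi)$; then $l(\xi)\in V_{u\xi}(k)$. At the other points of $\operatorname{supp}\nu\cup H$, take any $l(\xi)\in V_{u\xi}(k)$. Put $\phi(\xi)=\varphi_{jkl(\xi)}(\xi)$. By (a) and (b),

$$
\|g-\nu\phi\|\le h\,\nu G+2\nu(G1_U)\le6\eta .
$$

By (d) and (3), $\|(\nu-P)(1_H\phi)\|\le2\eta$. By (a) and (c), Lemma 3.2 applies to $y=\nu(1_{H^c}\phi)$. Use the selection it provides on $H^c$ and the labels $l(\xi)$ on $H$. The resulting integral under $P$ is within $14\eta$ of $g$. By (2), the residual at $[k]_u$ is at most $14\eta+h<20\eta$. ■

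## 4 Complexity Analysis

### 4.1 Sample Average Approximation

For $d\ge1$ and $\beta\in(0,1)$, put $\ell=d+\log(2/\beta)$ and

$$
\mathsf N(d,\beta)=32\max\Big\{\frac{\sigma^2\ell}{\eta^2},\ \Big(\frac{M\ell}{\eta}\Big)^{\frac p{p-1}}\beta^{-\frac1{p-1}}\Big\}. \tag{4}
$$

For $p=\infty$ the second entry is $M\ell/\eta$.

**Lemma 4.1.** *Let $\hat P$ be the empirical measure of $N\ge\mathsf N(d,\beta)$ independent draws from a probability measure $P$, and let $\|G\|_{L^p(P)}\le M$. Consider at most $e^d$ functions $f$ with $|f|\le G$ and $Pf^2\le\sigma^2+M\eta$. With probability at least $1-\beta$, all of them satisfy $(\hat P-P)f\le\eta$.*

*Proof.* Let $B=M(2N/\beta)^{1/p}\ge M$. By (4), $B\ell/N\le\eta/4$. With probability at least $1-\beta/2$, no draw has $G>B$. Also $P(G1_{G>B})\le B\beta/(2N)\le\eta/8$. By Bernstein's inequality [23, Theorem 2.10] and a union bound, with probability at least $1-\beta/2$ every $f$ satisfies

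$$
(\hat P-P)(f1_{G\le B})\le\sqrt{\frac{2(\sigma^2+M\eta)\ell}N}+\frac{B\ell}{3N}\le\frac{3\eta}4+\frac\eta{12}.
$$

Adding the truncation error $\eta/8$ proves the claim. ■

**Theorem 4.1.** *Let Assumption 1 hold and let $\alpha\in(0,1)$. Choose $d$ and $\alpha_t$ in one of two ways.*

*(i) If every $P_u$ is atomless, let $d=3n\log(5/h)$, $\alpha_1=\alpha$, and $\alpha_t=h$ for $t\ge2$.*

*(ii) For arbitrary kernels, let $d=3n\log(5/h)+\sqrt n/h$ and $\alpha_t=\alpha h^{t-1}$.*

*If $N_t\ge\mathsf N(d,\alpha_t/2)$ for all $t<T$, then with probability at least $1-\alpha$ the first-stage decision of every SAA solution belongs to $X^\epsilon$.*

*Proof.* Call the root $u$ of a sample tree *sound* if, for every parent decision $a$ and every solution of the system on that tree, the pair $(a,x_t(u))$ is good at $u$. We prove by backward induction that stage $t$ is regular and that, for every history $u$ of stage $t$, the root of a tree grown from $u$ is sound with probability at least $1-\alpha_t$.

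Soundness is a measurable event once the viable sets of its stage are Borel. Indeed, a solution with $a,x_t(u)$ matched by given labels exists exactly when a nonnegative Carathéodory function has minimum zero over a measurable compact set.

At stage $T$, rounding an exact solution gives a residual of at most $h+Mh\le2\eta$, so every leaf is sound. Solving the last VI with $a=[j]_{u^-}$ shows that $V_u(j)\ne\emptyset$. The Borel property is immediate.

Now let $t<T$. Let $H$ be the set of heavy points, $\nu=\hat P_u$, and $U$ the set of sampled values whose children are not sound. Apply Lemma 4.1, with $\beta=\alpha_t/2$, to the functions

$$
hG,\qquad f_{jkw},\qquad s\,1_H\bar f_{jkw}\qquad\big(j,k,w\in K,\ s\in\{-1,1\}^H\big).
$$

They satisfy its moment conditions. Even with one more function, their number is at most $|K|^3(1+2^{|H|})+2\le e^d$. The resulting inequalities give (a), (c) and (d) of Proposition 3.1. It remains to obtain (b).

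In case (i), there are almost surely no ties, so the draws together with their subtrees are independent and identically distributed. Regard $f=G1_U$ as a function of a draw and its subtree. By induction, its mean is at most $Mh=\eta$ and its second moment is at most $M^2h=M\eta$. Including it in the family above gives (b).

In case (ii), induction gives $\mathbb E\,\nu(G1_U)\le M\alpha_{t+1}=\eta\alpha_t$. By Markov's inequality, (b) fails with probability at most $\alpha_t/2$.

In both cases, (a)–(d) hold with probability at least $1-\alpha_t$. A solution on the tree restricts to a solution on the subtree of each child, so Proposition 3.1 shows that $u$ is then sound.

In particular, some tree grown from $u$ has a sound root. Solving its system with $a=[j]_{u^-}$ gives $V_u(j)\ne\emptyset$. By Lemma 3.1(i), stage $t$ is regular. This completes the induction, and Lemma 3.1(ii) gives the theorem. ■

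**Remark 4.1.** In case (i) with $p>3$, the second entry of (4) is $o(\epsilon^{-2})$. Thus, below an accuracy threshold that does not depend on $T$, it suffices to take

$$
N_t\ge C\,n\sigma^2\epsilon^{-2}\log(M/\epsilon)
$$

with an absolute constant $C$. In case (ii) with $p=\infty$ and fixed $n,T,M,\alpha$, branching factors of order $\epsilon^{-3}$ suffice.

**Remark 4.2.** Fix $\epsilon$, $T$ and $p<\infty$, and let $N=\min_tN_t$. Inverting (4) gives a failure probability $O(N^{1-p}\log^pN)$ for arbitrary kernels. For comparison, the three-stage bound of [8] is $O(N^{1-p/2})$ when $N_1=N_2=N$.

If the strong monotonicity condition of [8] holds with a constant modulus $\mu$, residuals also control distances. The operator $x\mapsto(g_t)$ is then $\mu$-strongly monotone and $\sqrt3M$-Lipschitz on policies in $L^2$. The natural residual error bound [1, Theorem 2.3.3], whose proof holds in Hilbert space, places $X^\epsilon$ within $(1+\sqrt3M)\sqrt T\epsilon/\mu$ of the exact first-stage solution. Unlike Assumption 1, however, [8] allows unbounded feasible sets.

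Theorem 4.1 asserts that a continuation exists. If the simulations are public, so that decisions may depend on them, an approximate equilibrium can also be generated along the observed path.

**Proposition 4.1.** *Let Assumption 1 hold, let $\alpha\in(0,1)$, and let $N_t\ge\mathsf N(4n\log(5/h),\alpha)$ for all $t<T$. There is a randomized rule that grows one sample tree from the current history $u$ at each stage and chooses $x_t\in\mathcal C(u)$ so that, for each $t$,*

$$
\operatorname{Prob}\big\{r_u(x_t,\mathbb E[\Phi_t\mid\mathcal G_t])\le\epsilon\big\}\ge1-\alpha .
$$

*Here $\Phi_t$ is evaluated at the chosen decisions, and $\mathcal G_t$ is generated by the observations and the rule's random draws up to stage $t$.*

*Proof.* In this proof, equal draws are kept as separate children. The children of $u$ with their subtrees are then independent copies of a pair $\zeta=(\xi,\mathcal T')$. For a tree $\mathcal T$ with root $u$, let $\hat V_{\mathcal T}(j)$ consist of the labels $k$ such that $j,k$ match $a,x_t(u)$ for some parent decision $a$ and some solution on $\mathcal T$. This set is nonempty.

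At stage $t$, the rule holds its previous label $j$, its current tree $\mathcal T$ and a label $k\in\hat V_{\mathcal T}(j)$, and it plays $[k]_u$. At stage 1, any such labels may be used. At stage $T$, the residual is at most $2\eta$.

For $t<T$ and $w\in K$, let $l_w(\zeta)$ be the first maximizer of $\langle w,\varphi_{jkl}(\xi)\rangle$ over $l\in\hat V_{\mathcal T'}(k)$. Let $y_w$ be the mean of $\varphi_{jkl_w(\zeta)}(\xi)$, and $\hat y_w$ its average over the children in $\mathcal T$. The rule chooses a probability vector $\pi$ minimizing $r_u([k]_u,\sum_w\pi_w\hat y_w)$. At the next stage it observes $\xi$, grows a fresh tree $\mathcal T'$, draws $w$ from $\pi$, and takes the label $l_w(\xi,\mathcal T')$. Therefore $\mathbb E[\Phi_t\mid\mathcal G_t]=\sum_w\pi_wy_w$.

Apply Lemma 4.1 to $hG$ and to the $|K|^4$ functions $\langle w',\varphi_{jkl_w}\rangle$. By (3), with probability at least $1-\alpha$ we have $\hat P_uG\le2M$ and $\|\hat y_w-y_w\|\le2\eta$ for all $j,k,w$.

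On this event, round the children's decisions in a solution that certifies $k\in\hat V_{\mathcal T}(j)$. The resulting sample average $y$ satisfies $r_u([k]_u,y)\le3\eta$ and $\langle w,y\rangle\le\langle w,\hat y_w\rangle$ for all $w\in K$. The latter inequalities put $y$ within $4Mh=4\eta$ of the convex hull of the $\hat y_w$. The minimized residual is thus at most $7\eta$, and the true residual is at most $9\eta$. ■

### 4.2 Distributions with Atoms

The order $\epsilon^{-3}$ in Remark 4.1 cannot be improved for a guarantee that covers all SAA solutions. The reason is that an SAA solution can align its choice of later equilibria with the sampling errors.

**Proposition 4.2.** *Let $T=2$, let $m$ be even, let $\xi_2$ be uniform on $\{1,\dots,m\}$, and let $\epsilon=1/(9m)$. Take both feasible sets equal to $[-1,1]$, and*

$$
\Phi_1=x_2-\frac1{2m}+\frac{x_1}{4m},\qquad\Phi_2=-x_2 .
$$

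*If $m^2\le N_1\le m^3/4$, then with probability at least $1-1920/m$ some SAA solution has $x_1\notin X^\epsilon$.*

*Proof.* The second-stage residual is the distance from $x_2$ to $\{-1,0,1\}$. In an $\epsilon$-solution, $\mathbb Ex_2$ is therefore within $\epsilon$ of $\frac1m\mathbb Z$, and $|g_1|\ge\frac1{4m}-\epsilon>\epsilon$. Hence $X^\epsilon$ does not meet $[-\frac12,\frac12]$.

Write $N=N_1$ and $\Delta_i=|\hat P\{2i-1\}-\hat P\{2i\}|$ for $i\le m/2$. Direct computation gives $\mathbb E\Delta_i^2=2/(mN)$ and $\mathbb E\Delta_i^4\le14/(mN)^2$. By Markov's inequality, $\max_i\Delta_i\le\frac1{4m}$ except with probability at most $1792/m$.

Hölder's inequality gives $\mathbb E\sum_i\Delta_i\ge\frac38\sqrt{m/N}$. Changing one draw changes the sum by at most $2/N$, so its variance is at most $2/N$ by the Efron–Stein inequality. Hence $\sum_i\Delta_i\ge\frac14\sqrt{m/N}\ge\frac1{2m}$ except with probability at most $128/m$.

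Outside these two events, some partial sum $\Delta_1+\dots+\Delta_q$ is within $\frac1{8m}$ of $\frac1{2m}$. In each of the first $q$ pairs, put $x_2=1$ at the more frequent point and $x_2=-1$ at the other. Put $x_2=0$ elsewhere. Then $x_1=4m(\frac1{2m}-\hat Px_2)$ lies in $[-\frac12,\frac12]$ and completes an SAA solution. ■

At all stages but the last, the loss is easy to avoid, because extra draws can estimate the masses of atoms without growing subtrees. At the last stage those draws would dominate the cost. There we compress the exponentially many choices of equilibria into a short list whose values can all be estimated.

Compression may change the value of a choice substantially. What it preserves is that choices differing slightly at a few atoms receive nearby values. A general position argument shows that this is enough.

In the rest of this subsection, $L=\log(2/\epsilon)$, and $O(\cdot)$ hides constants depending on $n,T,M,\alpha$.

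**Lemma 4.2.** *Let $p=\infty$ and $\beta\in(0,1)$. Let $u$ be a history of stage $T-1$, and $H$ a set of $2^J$ points, $J\ge1$. From $O(J^3\epsilon^{-2}(J+L+\log(1/\beta)))$ draws from $P_u$, one can construct vectors $c_\xi\in\eta\mathbb B$ and an upper semicontinuous mapping $\Psi(a,b,(z_\xi)_{\xi\in H})$, with nonempty compact convex values in $M\mathbb B$, such that the following holds with probability at least $1-\beta$. Whenever $a\in\mathcal C(u^-)$, $b\in\mathcal C(u)$,*

$$
0\in\Phi_T(b,z_\xi,u\xi)+c_\xi+\mathcal N_{\mathcal C(u\xi)}(z_\xi)\qquad(\xi\in H), \tag{5}
$$

*and $j,k$ match $a,b$, there are labels $l(\xi)\in V_{u\xi}(k)$ with*

$$
\Big\|\psi-\sum_{\xi\in H}P_u\{\xi\}\,\varphi_{jkl(\xi)}(\xi)\Big\|\le4\eta\qquad\text{for all }\psi\in\Psi(a,b,z).
$$

*Proof.* Put $\delta=h/\sqrt n$ and $\kappa=\eta/(13nJ)$.

*Step 1: general position.* Draw $c_\xi\in\eta\mathbb B$ and $o_\xi\in[-\delta/2,\delta/2]^{3n}$ independently and uniformly. Put $v_\xi=(a,b,z_\xi)+o_\xi$. We claim that, almost surely, for every feasible $a,b$ and every solution of (5), at most $2n$ coordinates of $v=(v_\xi)_{\xi\in H}$ lie in $\delta(\mathbb Z+\frac12)$.

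For such a solution, let $y_\xi=z_\xi-\Phi_T(b,z_\xi,u\xi)-c_\xi$. Then $z_\xi=\Pi_{u\xi}y_\xi$, and

$$
c_\xi=\Pi_{u\xi}y_\xi-y_\xi-\Phi_T(b,\Pi_{u\xi}y_\xi,u\xi),\qquad o_\xi=v_\xi-(a,b,\Pi_{u\xi}y_\xi).
$$

So $(c,o)\in\mathbb R^{4n|H|}$ is a fixed Lipschitz function of $(a,b,y,v)\in\mathbb R^{2n+4n|H|}$. Fixing $2n+1$ coordinates of $v$ leaves a subset of an affine space of dimension $4n|H|-1$, whose image has Lebesgue measure zero. There are only countably many ways to fix them in $\delta(\mathbb Z+\frac12)$, and the claim follows.

*Step 2: compression.* For $q=(q^1,q^2,q^3)\in\delta\mathbb Z^{3n}$, let $\bar q$ be its projection onto $\mathcal C(u^-)\times\mathcal C(u)\times\mathcal C(u\xi)$. Call $q$ *admissible* for $\xi$ if

$$
\|q\|_\infty\le2\qquad\text{and}\qquad r_{u\xi}\big(\bar q^3,\Phi_T(\bar q^2,\bar q^3,u\xi)\big)\le3\eta .
$$

A *word* $\omega$ on $A\subseteq H$ assigns an admissible point $\omega_\xi$ to each $\xi\in A$. Its *box* is the smallest coordinate box containing all the points $(\omega^1_\xi,\omega^2_\xi)$. Its *value* is

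$$
S(\omega)=\sum_{\xi\in A}P_u\{\xi\}\,\Phi_{T-1}(\bar\omega_\xi,u\xi).
$$

Arrange $H$ as the leaves of a complete binary tree, and identify each vertex with the set $A$ of leaves below it. We attach a list of words to every vertex. At a leaf, the list contains all admissible points. At a vertex $A$ with halves $A',A''$, the *candidates* are the concatenations of a listed word on $A'$ and a listed word on $A''$.

Using a fresh batch of draws for each height, compute the empirical value $\hat S$ of every candidate. Partition $M\mathbb B$ into $O(\kappa^{-n})$ cells of diameter at most $\kappa$. Group the candidates by their box and by the cell containing $\hat S$. The list at $A$ keeps one representative of each group.

Every list has at most $\exp(O(L+\log(2J)))$ entries. The candidates at one height do not depend on the batch used at that height. By Hoeffding's inequality and a union bound, $J$ batches of size $O(\kappa^{-2}(J+L+\log(1/\beta)))$ give $\|\hat S-S\|\le\kappa$ for all candidates, with probability at least $1-\beta$. We work on this event. A candidate and its representative then differ in value by at most $3\kappa$.

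For a word $\omega$ on $H$, define $R_A\omega$ recursively. At a leaf $\xi$ it is $\omega_\xi$. Otherwise it is the representative of $(R_{A'}\omega,R_{A''}\omega)$. Write $R=R_H$. By induction, $R\omega$ has the same box as $\omega$, and

$$
S(R\omega)=S(\omega)+\sum_{A\text{ not a leaf}}e_A(\omega),\qquad\|e_A(\omega)\|\le3\kappa, \tag{6}
$$

where $e_A(\omega)$ depends only on the restriction of $\omega$ to $A$.

*Step 3: the mapping $\Psi$.* Call an assignment $\omega$ of grid points to $H$ *adjacent* to $(a,b,z)$ if $\|\omega_\xi-v_\xi\|_\infty\le\delta/2$ for all $\xi$. Let $\Psi(a,b,z)$ be the convex hull of the vectors $\hat S(R\omega)$ over all adjacent $\omega$, using $0$ when $\omega$ is not a word. The grid cubes are closed and locally finite, so $\Psi$ is upper semicontinuous.

Suppose that (5) holds and $\omega$ is adjacent. The three blocks of $\bar\omega_\xi$ are within $h$ of $a,b,z_\xi$. By (2), the corresponding last-stage residual is at most $\eta+h+Mh\le3\eta$. So $\omega$ is a word.

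By Step 1, any other adjacent word $\omega'$ differs from $\omega$ at no more than $2n$ leaves. At most $2nJ$ terms of the sum in (6) therefore change, and $\|S(\omega)-S(\omega')\|\le Mh=\eta$. Consequently

$$
\|\hat S(R\omega')-S(R\omega)\|\le\kappa+\eta+12nJ\kappa\le2\eta .
$$

Thus all of $\Psi(a,b,z)$ lies within $2\eta$ of $S(\omega^*)$, where $\omega^*=R\omega$.

Since $\omega^*$ has the box of $\omega$, the first two blocks of each $\bar\omega^*_\xi$ are within $h$ of $a,b$, and hence within $2h$ of $[j]_{u^-},[k]_u$. Let $l(\xi)$ match the third block. Its last-stage residual is at most $3\eta+h+2Mh\le6\eta$, so $l(\xi)\in V_{u\xi}(k)$. Finally, $S(\omega^*)$ is within $2Mh=2\eta$ of the sum in the statement. ■

**Theorem 4.2.** *Let Assumption 1 hold with $p=\infty$, and let $\alpha\in(0,1)$. For arbitrary kernels, there is an algorithm that returns a point of $X^\epsilon$ with probability at least $1-\alpha$ and uses at most*

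$$
C(n,T,M,\alpha)\,\epsilon^{-2(T-1)}\log^{T+2}(2/\epsilon)
$$

*draws.*

*Proof.* Every stage is regular, by the proof of Theorem 4.1. Put $\alpha_t=\alpha h^{t-1}$. At each node $u$ of stage $t<T$, perform the following three steps with fresh draws. The sample sizes are chosen so that each step fails with probability at most $\alpha_t/6$.

1. Take $O(L/\epsilon)$ draws and let $H$ be the set of their values. Heavy points have mass above $h/\sqrt n$, so $H$ contains all of them unless the step fails. If $t=T-1$, enlarge $H$ to $2^J$ points, with $J\ge1$ minimal.
2. Take $O(L/\epsilon^2)$ draws, with empirical measure $\hat P$. By Lemma 4.1, $(\hat P-P_u)f_{jkw}\le\eta$ for all $j,k,w$. The children of $u$ are the histories $u\xi$ with $\xi\in H\cup\operatorname{supp}\hat P$.
3. If $t\le T-2$, take $O(L/\epsilon^3)$ draws, with empirical measure $\tilde P$, and grow no subtrees from them. Hoeffding's inequality over the $2^{|H|}$ sign patterns gives $\sum_{\xi\in H}|\tilde P\{\xi\}-P_u\{\xi\}|\le h$. If $t=T-1$, apply Lemma 4.2 instead, at a cost of $O(L^4/\epsilon^2)$ draws.

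There are $O((L/\epsilon^2)^{t-1})$ nodes of stage $t$, so the total number of draws is as stated.

Define a system on this tree as follows. For $t\le T-2$, use (1) with $\nu=\tilde P|_H+\hat P|_{H^c}$ in place of $P_u$. For $t=T-1$, with parent decision $a$, own decision $b$ and children's decisions $z_\xi$, require

$$
0\in\Psi(a,b,z)+\int_{H^c}\Phi_{T-1}(a,b,z_\xi,u\xi)\,\hat P(d\xi)+\mathcal N_{\mathcal C(u)}(b).
$$

At the leaves, use (5) for $\xi\in H$ and the original VI otherwise.

The operator $\Gamma$ of this system is bounded and upper semicontinuous, with nonempty compact convex values. Let $\Pi$ be the projection onto the product of the feasible sets. Kakutani's theorem, applied to $(x,g)\mapsto\{\Pi(x-g)\}\times\Gamma(x)$, gives a solution. The algorithm returns its first-stage decision.

Define soundness for this system as before. Consider a node of stage $T-1$ whose three steps succeed, and let $j,k$ match $a,b$. On $H$, Lemma 4.2 supplies viable labels with error at most $4\eta$. On $H^c$, rounding the decisions gives viable labels at a cost of $\eta$, and Lemma 3.2 costs a further $6\eta$. By (2), the residual at $[k]_u$ is at most $12\eta$. So the node is sound.

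Now let $t\le T-2$, and assume that each child is unsound with probability at most $\alpha_{t+1}$. The mass of $\nu$ is at most $2$ and has expectation $1$. Hence (a) of Proposition 3.1 holds, and (b) fails with probability at most $\alpha_t/2$ by Markov's inequality. Steps 1–3 give the other hypotheses. The node is therefore sound with probability at least $1-\alpha_t$. Backward induction and Lemma 3.1(ii) finish the proof. ■

### 4.3 A Lower Bound for All Algorithms

We hide a sign at every node of a tree. The sign is encoded in a word of length $m=n-1$, and each child receives a very noisy copy of one coordinate. An $\epsilon$-solution must decode all these signs. Sampling, however, loses a factor of order $m/\epsilon^2$ in information at each level.

**Lemma 4.3.** *For each $m\ge1$ there are disjoint nonempty sets $W_+,W_-\subseteq\{-1,1\}^m$ with the following properties.*

*(i) Distinct words of $W_+\cup W_-$ differ in at least $m/20$ coordinates.*

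*(ii) For $\theta\in(-1,1)^m$, the averages $Z_\pm$ of $\prod_j(1+\theta_jw_j)$ over $w\in W_\pm$ satisfy*

$$
\Big(\frac{Z_+-Z_-}{Z_++Z_-}\Big)^2\le10^6\,\frac{\|\theta\|^2}m .
$$

*Proof.* Identify $\{-1,1\}^m$ with $\mathbb F_2^m$. We choose subspaces $W_+\subset W$, of dimensions $\lfloor m/2\rfloor$ and $\lfloor m/2\rfloor+1$, such that neither $W$ nor $W_+^\perp$ has a nonzero word of weight below $m/20$. For $m\le20$ any choice works. For $m>20$, choose the pair uniformly. There are at most $2^{0.29m}$ words to avoid, and each lies in $W\cup W_+^\perp$ with probability at most $2^{2-m/2}$. So a suitable pair exists. Put $W_-=W\setminus W_+$. This gives (i).

Expand the product in (ii). A monomial has nonzero average over $W_\pm$ only if its support belongs to $W_+^\perp$. With $y=20^{3/2}e\|\theta\|/\sqrt m$, the arithmetic-geometric mean inequality gives

$$
|Z_\pm-1|\le\sum_{k\ge m/20}\binom mk\Big(\frac{\|\theta\|^2}k\Big)^{k/2}\le\sum_{k\ge1}y^k .
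$$

If $y\le1/4$, the ratio in (ii) has absolute value at most $2y$. Otherwise its absolute value is at most $1\le4y$. Since $16\cdot20^3e^2<10^6$, (ii) follows. ■

Fix $\gamma\in(0,\frac12]$ and an integer $B\ge1$. Consider a tree of height $k$ in which the children of each internal node are indexed by $(j,i)\in\{1,\dots,m\}\times\{1,\dots,B\}$. The root has a uniform sign $s$. An internal node with sign $s'$ draws a word $w$ uniformly from $W_{s'}$. Given $w$, its children receive independent signs, and child $(j,i)$ has mean $\gamma w_j$. The construction continues independently in the subtrees.

**Lemma 4.4.** *Let a randomized adaptive procedure read the signs of $q$ leaves, where $q$ may be random. Let $\lambda$ be the conditional mean of $s$ given what it has read. Then*

$$
\mathbb E\lambda^2\le\rho^k\,\mathbb Eq,\qquad\rho=32\cdot10^6\,\gamma^2/m .
$$

*Proof.* For a transcript $\tau$, let $p_\pm(\tau)$ be the probability, given $s=\pm1$, that the leaves in $\tau$ have the recorded signs. Then $\lambda=(p_+-p_-)/(p_++p_-)$ depends only on $\tau$. At each height it is therefore enough to treat deterministic procedures, and then to average. For $k=0$ we have $\lambda^2=1_{q\ge1}\le q$.

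Let $k\ge1$. For a child $c$ of the root, let $j(c)$ be its first index. Let $q_c$ and $\lambda_c$ be the quantities of the height $k-1$ model, evaluated on the part of $\tau$ below $c$. For any $w\in\{-1,1\}^m$, let $Q_w$ be the law of $\tau$ when the root's word is $w$. As a function of $w$,

$$
Q_w(\tau)\propto\prod_c(1+\gamma w_{j(c)}\lambda_c)\propto\prod_j(1+\theta_jw_j),\qquad\text{where }\ \frac{1+\theta_j}{1-\theta_j}=\prod_{c:\,j(c)=j}\frac{1+\gamma\lambda_c}{1-\gamma\lambda_c}.
$$

By Lemma 4.3,

$$
\lambda^2\le10^6\|\theta\|^2/m. \tag{7}
$$

Fix $w$ and $j$, and let $w'$ be $w$ with coordinate $j$ reversed. The densities of $Q_w$ and $Q_{w'}$ with respect to their average $\bar Q$ are $1\pm w_j\theta_j$. Relative entropy dominates the squared Hellinger distance, so

$$
\mathrm{KL}(Q_w\|Q_{w'})\ge\bar Q\Big(2-2\sqrt{1-\theta_j^2}\Big)\ge\bar Q\theta_j^2\ge\tfrac12Q_w\theta_j^2 .
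$$

On the other hand, with $y_c=\gamma w_j\lambda_c\in[-\frac12,\frac12]$,

$$
\mathrm{KL}(Q_w\|Q_{w'})=\sum_{c:\,j(c)=j}Q_w\log\frac{1+y_c}{1-y_c}.
$$

Let $Q^c$ be obtained from $Q_w$ by making the sign of $c$ uniform. Then $dQ_w=(1+y_c)\,dQ^c$ and $Q^cy_c=0$. Under $Q^c$, the other subtrees are independent of the subtree of $c$ and act as internal randomness. The induction hypothesis thus gives $Q^c\lambda_c^2\le\rho^{k-1}Q^cq_c$. Since $(1+y)\log\frac{1+y}{1-y}\le2y+8y^2$ for $|y|\le\frac12$,

$$
Q_w\log\frac{1+y_c}{1-y_c}\le8\gamma^2\rho^{k-1}Q^cq_c\le16\gamma^2\rho^{k-1}Q_wq_c .
$$

Summing over all children yields $Q_w\|\theta\|^2\le32\gamma^2\rho^{k-1}Q_wq$. Average over $w$ and use (7). ■

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let $n,T\ge2$ and $\epsilon\le1/280$. There is a family of MSVIs with common affine mappings and common feasible sets, all with atomless kernels and all satisfying Assumption 1 with $p=\infty$, $M=\sqrt{n-1}$ and $\sigma=1$. Any algorithm that returns a point of $X^\epsilon$ with probability at least $3/4$ on every member of this family has cost at least $(cn/\epsilon^2)^{T-1}$.*

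*Proof.* Let $m=n-1$ and $\gamma=140\epsilon$, and take the random tree above with height $T-1$. For an internal node with word $w$, let $\bar s_j$ be the average sign of its children with first index $j$. The number of nodes is polynomial in $B$. By Hoeffding's inequality, we can fix $B$ so large that, with probability at least $11/12$,

$$
|\bar s_j-\gamma w_j|\le\epsilon\quad\text{for all }j\text{ at all internal nodes}. \tag{8}
$$

Each assignment of leaf signs defines an MSVI. For $t\ge2$, the vector $\xi_t$ contains a uniform index $(j_t,i_t)$ and an independent uniform number in $[0,1]$, which makes the kernels atomless. A history thus determines a node. The vector $\xi_T$ also contains the sign $s'$ of the leaf reached. Outside the support, the data are fixed independently of the signs.

At the last stage, let $\mathcal C(u)=\{(0,s'/\sqrt2)\}$ and $\Phi_T=0$. For $w\in W_\pm$, put $y(w)=(w/\sqrt m,\pm1)/\sqrt2$. For $t<T$, let

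$$
\mathcal C(u)=\operatorname{conv}\{y(w):w\in W_+\cup W_-\},\qquad\Phi_t=-\sqrt m\,\langle e_n,x_{t+1}\rangle\,e_{j_{t+1}},
$$

where $e_1,\dots,e_n$ is the standard basis. Assumption 1 holds with the stated constants.

Suppose that (8) holds, and take any $\epsilon$-solution. We claim that, almost surely, the last coordinate of $x_t$ is within $\epsilon$ of $s'/\sqrt2$, where $s'$ is the sign of the current node. This is clear for $t=T$. Assume it for $t+1$, and let $w$ be the word of the current node. By (8),

$$
\big\|g_t+\gamma(w,0)/\sqrt{2m}\big\|\le2\epsilon .
$$

The point $y=\Pi_u(x_t-g_t)$ satisfies $\|x_t-y\|\le\epsilon$ and maximizes $\langle v,\cdot\rangle$ over $\mathcal C(u)$, where $v=x_t-y-g_t$. This vector $v$ is within $3\epsilon$ of $\gamma(w,0)/\sqrt{2m}$. For any other word $w'$, Lemma 4.3(i) gives

$$
\langle v,y(w)-y(w')\rangle\ge\gamma/20-6\epsilon>0 .
$$

Hence $y=y(w)$, and the claim follows.

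So, under (8), every point of $X^\epsilon$ reveals the root sign. An algorithm as in the statement therefore guesses that sign with probability at least $2/3$. This forces $\mathbb E|\lambda|\ge1/3$, and so $\mathbb E\lambda^2\ge1/9$. Each draw can be simulated by reading at most one leaf. By Lemma 4.4, the cost is at least $\rho^{-(T-1)}/9$. Since $m\ge n/2$ and $T\ge2$, this proves the theorem. ■

Define the *minimax complexity* of a class of MSVIs as the least cost of an algorithm that returns a point of $X^\epsilon$ with probability at least $3/4$ on every member.

**Corollary 4.1.** *Let $n,T\ge2$ and $\epsilon\le1/280$.*

*(i) Consider the MSVIs with atomless kernels that satisfy Assumption 1 with $p=\infty$, $M=\sqrt n$ and $\sigma=1$. If also $\epsilon\le n^{-1/2}$, their minimax complexity lies between*

$$
\Big(\frac{cn}{\epsilon^2}\Big)^{T-1}\quad\text{and}\quad\Big(\frac{Cn\log(1/\epsilon)}{\epsilon^2}\Big)^{T-1},
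$$

*with absolute constants $c,C>0$. The upper bound is attained by SAA.*

*(ii) Fix $n$, $T$ and $M\ge1$. The MSVIs with arbitrary kernels that satisfy Assumption 1 with $p=\infty$ and $\sigma=M$ have minimax complexity $\epsilon^{-2(T-1)}$, up to constants and a factor $\log^{T+2}(2/\epsilon)$.*

*Proof.* Part (i) follows from Theorems 4.1(i) and 4.3, since a tree with branching factor $N\ge2$ uses at most $2N^{T-1}$ draws. Part (ii) follows from Theorem 4.2 and the two-dimensional family of Theorem 4.3, padded with zeros. ■

## 5 Conclusions

For MSVIs with bounded feasible sets and Lipschitz mappings, finite-sample guarantees for SAA require neither monotonicity nor unique continuations. Under the almost sure residual criterion, and for bounded mappings, the minimax exponent of $1/\epsilon$ is $2(T-1)$ in every fixed dimension $n\ge2$. SAA attains it for atomless distributions. With atoms, SAA can overfit through its choice among equilibria, and compressing that choice restores the optimal exponent.

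These results count samples only, and solving the sampled nonmonotone VI remains a separate computational problem. The lower bound makes no assertion about monotone problems or about residuals measured in mean. The exact logarithmic factors, and the dependence on $n$ in Corollary 4.1(ii), remain open.
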